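# Square-root approximation algorithms for classification cost in ensembles of linear threshold classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of $m$ linear threshold classifiers is applied to an input whose binary attributes are independent, have known distributions, and are costly to observe. We give a deterministic polynomial-time $O(\sqrt m\log^4 m)$-approximation for the minimum expected cost of determining the value of at least one classifier. We also give a randomized polynomial-time $O(\sqrt m\log^5 m)$-approximation for determining $z$ classifiers with a common value, for any $z\le\lceil m/2\rceil$. This includes exhibiting a majority of agreeing classifiers. Neither factor depends on the number of attributes or on the coefficients. The earlier guarantees of Allen and Hellerstein were at least linear in $m$, and their majority algorithm took time exponential in $m$.

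## 1 Introduction

Suppose that a trained ensemble must classify a new input, and that each attribute can be observed only by paying for a test. Tests are chosen adaptively, and the objective is the expected total payment. We study this problem for $m$ linear threshold classifiers over $n$ shared binary attributes, which are independent and have known distributions.

Allen and Hellerstein [1] proposed three stopping rules. Testing may end once it has determined:

- the value of one classifier;
- the values of $z\le\lceil m/2\rceil$ classifiers that agree;
- the values of a majority, or weighted majority, of classifiers that agree.

In each case the benchmark is the best adaptive strategy that obeys the same rule. For the first rule they obtained the factor $2m+1$. For the second they obtained $O(\log\binom m{z-1}+(m-z+1)\log D)$, where $D$ bounds the sum of the absolute coefficients of a classifier, in time polynomial in $n$ and $\binom m{z-1}$. For majority this is a factor of $O(m\log(mD))$ in time exponential in $m$. They asked for better factors and for a faster algorithm.

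Ghuge, Gupta and Nagarajan [3] later gave a polynomial-time, non-adaptive $O(m^2\log m)$-approximation for evaluating a function of $m$ halfspaces together with a witness. Their result covers threshold votes. We know of no published factor sublinear in $m$ for any of the three rules.

We obtain such factors for all three, in polynomial time:

| Stopping rule | Factor in [1] | This paper |
|---|---|---|
| One classifier | $2m+1$ | $O(\sqrt m\log^4m)$, deterministic |
| $z$ agreeing classifiers | $O(\log\binom m{z-1}+(m-z+1)\log D)$ | $O(\sqrt m\log^5m)$, randomized |
| Majority | $O(m\log(mD))$, exponential time | $O(\sqrt m\log^5m)$, randomized |

With positive integer vote weights and quota $z$, our factor is $O(\sqrt m\log^4m\,\log(mz))$. The improvements are asymptotic in $m$, and the hidden constants are large.

Some polynomial dependence on $m$ is probably unavoidable. We show that the majority problem contains Minimum $k$-Union, which has no $O(m^{1/4-\varepsilon})$-approximation under the hypergraph Dense versus Random conjecture [4].

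## 2 Background

Deshpande, Hellerstein and Kletenik [2] obtained a 3-approximation for one classifier by reducing to stochastic submodular cover. The algorithms of [1] combine the utility functions of that reduction by sums and products, and their analysis pays separately for each classifier.

We instead restrict each classifier to a cheap *core* of attributes. Attributes lying in many cores have small total cost, so we test them all. Each remaining test of the optimal strategy can then be charged to few classifiers. This division by degree is familiar from Red-Blue Set Cover [5]. The main difficulty in the stochastic setting is that an optimal strategy may abandon a classifier long before determining it. Lemma 3 shows how to compete with such behavior.

We now give definitions. The attributes $x_1,\dots,x_n$ are independent bits with $\Pr[x_i=1]=p_i\in(0,1)$. Testing $x_i$ costs $c_i>0$, and $c(S)=\sum_{i\in S}c_i$. Costs and probabilities are rational. There are $m\ge2$ classifiers, and $f^j(x)=1$ iff $\sum_i a^j_ix_i\ge\theta^j$, with integer coefficients and thresholds.

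Classifier $j$ has an integer vote $v_j\ge1$, and the quota $z$ is an integer with $1\le z\le\lceil\frac12\sum_jv_j\rceil$. A classifier is *determined* when it has the same value on all inputs consistent with the tests. A strategy *finishes* when, for some $y\in\{0,1\}$, the classifiers determined to be $y$ hold at least $z$ votes. Let $\mathrm{OPT}$ be the minimum expected cost of finishing.

A *$y$-goal* is a pair $g=(j,y)$, with vote $v_g=v_j$. It is *met* when $f^j$ is determined to be $y$. Let $w_{gi}=|a_i^j|$. Let $R_{gi}=w_{gi}$ if $x_i$ takes the value that favors $y$, which has probability $p_{gi}$, and let $R_{gi}=0$ otherwise. Testing a set $S$ meets $g$ exactly when
$$R_g(S):=\sum_{i\in S}R_{gi}\ge Q_g,$$
where $Q_{(j,1)}=\theta^j-\sum_i\min(a_i^j,0)$ and $Q_{(j,0)}=\sum_i\max(a_i^j,0)-\theta^j+1$. After any tests, the remaining instance has the same form, with the tested attributes deleted and the $Q_g$ reduced.

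Throughout,
$$L=\lceil\log_2m\rceil+30,\qquad \eta=2^{-L},\qquad h=\lceil\sqrt m/L^4\rceil .$$
Thus $m\eta\le2^{-30}$, and both $m/h$ and $hL^8$ are $O(\sqrt mL^4)$.

We use three standard tail bounds for a finite sum $Y=\sum_tY_t$. Each follows from Markov's inequality applied to $e^{Y}$ or $e^{-Y}$. Conditional moments are taken given the past.

- **(T1)** If $Y_t\in[0,1]$ and the conditional means always sum to at most $\mu$, then $\Pr[Y\ge a]\le e^{2\mu-a}$.
- **(T2)** If the $Y_t\in[0,1]$ are independent and $\mathbb EY\ge\mu$, then $\Pr[Y\le a]\le e^{a-\mu/2}$.
- **(T3)** If $|Y_t|\le1$, the conditional means are nonpositive, and the conditional second moments always sum to at most $\mu$, then $\Pr[Y\ge a]\le e^{\mu-a}$.

A *$B$-strategy* is a deterministic strategy that never spends more than $B$ and may halt without finishing. We write $O$ for the random set that it tests. The following doubling argument is standard (cf. [7]).

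**Lemma 1.** *Let $\alpha\ge1$. Suppose a polynomial-time procedure, given any remaining instance and any $B$, has expected cost at most $\alpha B$. Suppose also that, for every $B$-strategy $\pi$, the probability that $\pi$ finishes and the procedure does not is at most $1/4$. Then there is a polynomial-time $10\alpha$-approximation.*

*Proof.* We may assume that some test is needed, so $B_0:=\min_ic_i\le\mathrm{OPT}$. Run the procedure with $B_k=2^kB_0$ for $k=0,1,\dots$ until finished. Once $B_k\ge\sum_ic_i$, test everything instead.

Let $a_k$ be the probability that phase $k$ is run, and let $\beta_k$ be the probability that a fixed optimal strategy spends more than $B_k$. At the start of phase $k$, that strategy induces a $B_k$-strategy: use known values for free, and halt just before exceeding $B_k$. Hence $a_{k+1}\le a_k/4+\beta_k$. Since $\sum_k\beta_kB_k\le2\,\mathrm{OPT}$, the finite sum $X=\sum_ka_kB_k$ satisfies $X\le B_0+X/2+4\,\mathrm{OPT}$. The expected cost is at most $\alpha X\le10\alpha\,\mathrm{OPT}$. ∎

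### Construction of cores

The next construction adapts the critical-scale argument of [6, 3]. Fix $B$, and call an outcome of $x_i$ *rare* if its probability is less than $c_i/(20B)$. An attribute of cost at most $B$ has at most one rare outcome. So a $B$-strategy sees a rare outcome with probability at most $\mathbb E[c(O)]/(20B)\le1/20$.

Attribute $i$ is *eligible* for $g$ if $c_i\le B$, $w_{gi}>0$ and $p_{gi}\ge c_i/(20B)$. Sort the eligible attributes by decreasing $p_{gi}w_{gi}/c_i$. The *core* $T_g$ is the shortest prefix of cost at least $101LB$, or the whole list if there is no such prefix. Thus $c(T_g)\le102LB$.

**Lemma 2.** *For every goal $g$ and every $B$-strategy, the probability that no rare outcome is seen and $R_g(O)>R_g(T_g)$ is at most $2e^{-L}$.*

*Proof.* Drop the subscript $g$. If no rare outcome is seen, only eligible attributes contribute to $R(O)$. We may therefore assume that $T$ omits an eligible attribute. Let $\tau=20Bp_jw_j/c_j$, where $j$ is the last member of $T$.

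An eligible $i\notin T$ has $p_iw_i/\tau\le c_i/(20B)$, and hence $w_i\le\tau$. By (T1), the eligible members of $O\setminus T$ contribute less than $(L+1)\tau$, except with probability $e^{-L}$.

Every $i\in T$ has $p_i\min(w_i/\tau,1)\ge c_i/(20B)$. Given the run of the strategy, the attributes in $T\setminus O$ keep their product distribution, and they cost at least $100LB$. By (T2) with $\mu=5L$, we have $R(T\setminus O)>(L+1)\tau$, except with probability $e^{-L}$. Adding $R(O\cap T)$ to both contributions proves the lemma. ∎

## 3 Determining one of the $m$ classifiers

**Theorem 1.** *For $m$ linear threshold classifiers over independent binary attributes, there is a deterministic polynomial-time $O(\sqrt m\log^4m)$-approximation algorithm for determining the value of at least one classifier.*

We first treat a single goal that we are allowed to abandon. Let $T$ be a nonempty set of attributes with positive integer weights $w_i$, and let $Q$ be an integer. After complementing attributes, assume that the favorable value is always 1.

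An *attempt* is a possibly randomized strategy that tests attributes of $T$, each at most once, and may quit at any time. It *succeeds* if it tests all of $T$ and $w\cdot x\ge Q$. Write $q(\pi)$ for its success probability and $C(\pi)$ for its expected cost.

**Lemma 3.** *There is a $\Gamma=O(L^7)$ with the following property. Given $\lambda>0$, one can compute, deterministically and in time polynomial in the input size and $2^L$, a deterministic attempt $\hat\pi$ and a number $V\ge0$ such that every attempt $\pi$ satisfies*
$$q(\hat\pi)-\lambda C(\hat\pi)\ \ge\ V\ \ge\ \tfrac14q(\pi)-3\eta-\lambda\Gamma\big(C(\pi)+\eta\,c(T)\big).$$

*Proof.* We partition $T$ into blocks and show that testing whole blocks in a fixed order can simulate any attempt. The simulation runs on slightly lowered probabilities. The extra 1's in the true input then compensate for answers that had to be invented, as in the sprinkling method for random graphs.

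Scale the costs, and $\lambda$ inversely, so that $c(T)=1$. Put
$$\delta=\frac1{4L},\quad \xi=\frac1{5000L^4},\quad K=\frac{80L^2}{\xi},\quad t_\ell=2^{\ell-L},\quad s_i=\min(p_i,1-p_i).$$
Note that $\xi\delta K=20L$.

**Step 1: the blocks.** For $\ell=0,\dots,L-1$ in turn, consider the attributes of cost at most $t_\ell$ that lie in no earlier block. At level $\ell$, such an attribute is

- *near-certain* if $1-p_i<\delta c_i/t_\ell$;
- a *long shot* if $p_i<\delta c_i/t_\ell$;
- *volatile* otherwise.

A long shot is *negligible* if $p_i<\eta c_i$. The other long shots satisfy $\eta\le p_i/c_i<1/\eta$. Divide them into $2L$ classes according to $\lfloor\log_2(p_i/c_i)\rfloor$.

Sort each class by decreasing $w_i$, and sort the volatile attributes by decreasing $s_iw_i^2/c_i$. From each of these $2L+1$ lists take the shortest prefix of cost at least $Kt_\ell$, and call it a *full group*. If there is no such prefix, take the whole list. The block $A_\ell$ consists of everything taken. The last block $A_L$ contains all remaining attributes. For every $\ell$,
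$$c(A_\ell)\le(2L+1)(K+1)t_\ell. \tag{1}$$

Suppose level $\ell$ has a full volatile group $H$, with last member $j$. Define $\tau_\ell>0$ by $s_jw_j^2=\tau_\ell^2\delta c_j/t_\ell$, and put $u_i=\min(w_i/\tau_\ell,1)$. The sorting and the definition of volatile give
$$s_iu_i^2\ge\delta c_i/t_\ell\qquad\text{for } i\in H, \tag{2}$$
$$s_i(w_i/\tau_\ell)^2\le\delta c_i/t_\ell\ \text{ and }\ w_i\le\tau_\ell\qquad\text{for volatile } i\notin H. \tag{3}$$

**Step 2: lowering the probabilities.** For $i$ in a full group of level $\ell$, let $d_i=\xi\delta c_i/(t_\ell u_i)$ if the group is volatile, and let $d_i=\xi p_i$ otherwise. All other attributes have $d_i=0$. Put $\tilde p_i=p_i-d_i$.

By (2) and the definition of a long shot, a member of a full group has $d_i\le\xi s_i$ and $d_i^2/s_i\le\xi^2\delta c_i/t_\ell$. There are at most $3L^2$ groups, so
$$\sum_i d_i^2/s_i\le3L^2\xi^2\delta(K+1)\le120L^3\xi\le\frac1{40L}.$$

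The likelihood ratio of the lowered product distribution to the original one is $Z=\prod_i(1+\varepsilon_i)$. Under the original distribution the $\varepsilon_i$ are independent, with $\mathbb E\varepsilon_i=0$, $|\varepsilon_i|\le\xi$ and $\mathbb E\varepsilon_i^2\le2d_i^2/s_i$. For $r=\pm3L$, Taylor's theorem gives $(1+\varepsilon_i)^r\le1+r\varepsilon_i+2r^2\varepsilon_i^2$. Hence $\mathbb EZ^r\le e^{0.9L}$.

It follows that $\Pr[Z<1/e]$ and $\mathbb E[Z\mathbf 1_{Z>e}]$ are both at most $e^{-L}$. Writing $\tilde{\mathbb E}$ for expectation under the lowered distribution, every function $\varphi$ of $x$ with values in $[0,1]$ therefore satisfies
$$e^{-1}\mathbb E\varphi-e^{-L}\ \le\ \tilde{\mathbb E}\varphi\ \le\ e\,\mathbb E\varphi+e^{-L}. \tag{4}$$

**Step 3: the simulation.** A *block attempt* tests $A_0,A_1,\dots$ in order and may quit between blocks. Given $\pi$, we describe a randomized block attempt. It is used only in the analysis, so it need not be efficient.

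Generate $x_i$ from two independent objects. One is a bit $\tilde x_i$ of mean $\tilde p_i$. The other is a unit-rate Poisson process on an interval $J_i$ of length $\ln\frac{1-\tilde p_i}{1-p_i}\ge d_i$. Set $x_i=1$ iff $\tilde x_i=1$ or $J_i$ contains a point. Then $x_i$ has mean $p_i$, and $x_i-\tilde x_i$ is a bit of mean $d_i$. On testing $x_i$, the block attempt can sample both objects from their conditional distribution. We may thus assume that it sees them.

Run $\pi$, and quit when it quits. A query of $\pi$ has *level* $\ell$ if $\ell$ is the least index such that the cost of all queries so far, including this one, is at most $t_\ell$. At a level-$\ell$ query for $i$, test all untested blocks up to $A_\ell$, and give $\pi$ an answer $\hat x_i$ as follows.

If $i\in A_0\cup\dots\cup A_\ell$, answer $\tilde x_i$. Otherwise we say that $i$ is *faked*. In that case $\ell<L$, and $i$ has one of the level-$\ell$ types from Step 1. Unless $i$ is a non-negligible long shot, answer with a fresh coin of mean $\tilde p_i$.

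If $i$ is a non-negligible long shot, its class has a full group $H\subseteq A_\ell$, whose members all weigh at least $w_i$. The *donors* are the members $j\in H$ that have not been faked and have $\tilde x_j=0$. Lay their intervals end to end, and keep a pointer into this line, initially at its left end. Advance the pointer by $-\ln(1-\tilde p_i)$, stopping early if it meets a Poisson point.

- If it meets no point, answer 0.
- If it meets a point of $J_j$, answer 1, *match* $i$ to $j$, and move the pointer to the end of $J_j$.

If the remaining line is shorter than the required length, declare a *shortage* and use a fresh coin instead.

Given the whole vector $\tilde x$ and the past, each faked answer has mean $\tilde p_i$, because the unscanned part of a Poisson process is fresh. Consequently the simulated run has exactly the distribution of a run of $\pi$ under the lowered probabilities. Also, the simulation never consults $\tilde x_i$ or $J_i$ for a faked $i$, even if a later block contains $i$.

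If the simulated run costs $t$, its last level $\ell$ has $t_\ell\le\eta+2t$. By (1) and (4), the block attempt has expected cost at most
$$\Gamma\,(C(\pi)+\eta),\qquad\text{where }\ \Gamma=12(2L+1)(K+1)=O(L^7). \tag{5}$$

**Step 4: the success probability.** By (4), the simulated run succeeds with probability at least $q(\pi)/e-e^{-L}$. When it does, it reaches level $L$, so all of $T$ has really been tested. It then suffices that
$$w\cdot x-w\cdot\hat x=\sum_{i\text{ not faked}}w_i(x_i-\tilde x_i)+\sum_{i\text{ faked}}w_i(x_i-\hat x_i) \tag{6}$$
be nonnegative. Every term of the first sum is nonnegative. We handle the second sum by type, using that the queries of levels at most $\ell$ cost at most $t_\ell$ in total.

*Near-certain attributes.* Given the simulated run, the true values of faked attributes keep their original distribution. The values $1-p_i$ of the faked near-certain attributes sum to at most $L\delta=1/4$. With conditional probability at least $3/4$, all of them have $x_i=1$, and their terms are nonnegative.

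*Negligible attributes.* The probability that any of these is given the faked answer 1 is at most $\eta\,c(T)=\eta$. Otherwise their terms are nonnegative.

*Other long shots.* Fix a full group $H$ of level $\ell$, whose class has $\beta\le p_i/c_i<2\beta$. The scan lengths requested from it total at most $4\beta t_\ell$, since $-\ln(1-\tilde p_i)\le2p_i$. Three kinds of members of $H$ may be unavailable or partly skipped:

- Faked members cost at most $t_\ell$ in total.
- Members with $\tilde x_j=1$ cost at most $Kt_\ell/4$, except with probability $e^{-L}$. This is (T1) for the variables $c_j\tilde x_j/t_\ell$, with $\mu=\delta(K+1)$.
- There are at most $L+1$ matched members, except with probability $e^{-L}$. This is (T1) for the faked answers of the class, with $\mu=\delta$.

Outside these exceptional events, the unmatched donors cost at least $Kt_\ell/2$. Since $|J_j|\ge\xi\beta c_j$, their intervals have total length at least $40L^2\beta t_\ell$. So no shortage occurs. Each faked answer 1 is then matched to its own donor $j$, which is not faked and has $x_j-\tilde x_j=1$ and $w_j\ge w_i$. The donor's term in (6) pays for the faked term.

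*Volatile attributes.* Fix a level $\ell$ with a full volatile group $H$. At other levels no volatile attribute is faked. For each volatile $i$ faked at level $\ell$, let $Y_i=w_i(\hat x_i-x_i)/\tau_\ell$. Reveal $\hat x_i$ and $x_i$, for the analysis only, when $i$ is queried.

By (3), $|Y_i|\le1$, and its conditional mean is nonpositive. Moreover, $\Pr[\hat x_i\ne x_i]\le2s_i+d_i\le3s_i$, so the conditional second moments sum to at most $3\delta\le1$. By (T3), the total loss $\sum_iw_i(\hat x_i-x_i)$ is at most $(L+1)\tau_\ell$, except with probability $e^{-L}$.

The faked members of $H$ are fixed before $A_\ell$ is tested. Over the other members, $\sum_ju_jd_j\ge\xi\delta(K-1)\ge10L$. Since $w_j\ge\tau_\ell u_j$, (T2) shows that their terms in (6) total at least $(L+1)\tau_\ell$, except with probability $e^{-L}$. This pays for the loss.

The groups are disjoint, so no term is used twice. The block attempt therefore succeeds with probability at least
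$$\tfrac34\big(q(\pi)/e-e^{-L}\big)-\eta-6L^2e^{-L}\ \ge\ q(\pi)/4-2\eta, \tag{7}$$
where we used $L\ge30$.

**Step 5: choosing when to quit.** The maximum of $q-\lambda C$ over block attempts is $V_0(0)$, where $V_{L+1}(s)=\mathbf 1[s\ge Q]$ and
$$V_\ell(s)=\max\Big\{0,\ \mathbb E\,V_{\ell+1}\Big(s+\sum_{i\in A_\ell}w_ix_i\Big)-\lambda c(A_\ell)\Big\}.$$
These functions are nondecreasing, with values in $[0,1]$.

We compute them approximately, in the manner of knapsack counting algorithms [8]. Take the expectation one attribute at a time. After each such operation, and at the end of each block, round down to a multiple of $\eta/(n+L+1)$. Each rounded function is a monotone step function with $O((n+L)/\eta)$ integer breakpoints, so the computation takes polynomial time. The total error is at most $\eta$.

Let $V$ be the rounded value of $V_0(0)$. Let $\hat\pi$ test $A_\ell$ exactly when the rounded value of $V_\ell$ at the current sum is positive, and quit otherwise. Backward induction gives $q(\hat\pi)-\lambda C(\hat\pi)\ge V$. The lower bound on $V$ follows from (5) and (7). ∎

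We now combine attempts for different goals. The procedure is stated for general votes and quotas, since Section 4 also uses it. Put $\lambda=1/(10400\,\Gamma hLB)$.

**Procedure Search$(B)$.**

1. Compute the cores of all $2m$ goals. Test every attribute that lies in more than $hL$ cores.
2. For $y=0$ and then $y=1$, repeat the following while unfinished.
   - Let $\rho$ be $z$ minus the votes of the $y$-goals already met. For each unmet $y$-goal $g$, let $\nu_g=\min(v_g,\rho)/\rho$, and let $T'_g$ be the untested part of $T_g$.
   - For each such $g$ with $T_g'\neq\emptyset$, apply Lemma 3 to $T'_g$, with the current residual threshold of $g$ and the parameter $\lambda/\nu_g$.
   - If some goal has $V>0$, run its attempt. Otherwise leave the loop for this $y$.

An attempt with $V>0$ makes at least one test, so the procedure takes polynomial time.

Say that a strategy *finishes easily for $y$* if it meets a set of at most $h$ $y$-goals that, together with the $y$-goals met before the call, hold at least $z$ votes. It *finishes easily* if this holds for some $y$.

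**Lemma 4.** *Search$(B)$ has expected cost $O(\sqrt mL^4\log(2z))\,B$. For every $B$-strategy $\pi$, the probability that $\pi$ finishes easily and Search$(B)$ does not finish is at most $1/5$.*

*Proof.* Step 1 costs at most $2m\cdot102LB/(hL)=O(m/h)B$. An attempt that is run for $g$ has conditional expected cost at most $\nu_g/\lambda$ times its success probability. A success meets $g$, and so reduces $\rho$ by at least $\min(v_g,\rho)$. Hence the values $\nu_g$ of the successful attempts in one loop sum to at most $1+\ln z$. Step 2 therefore has expected cost at most $2(1+\ln z)/\lambda=O(hL^8\log(2z))B$. This proves the first statement.

For the second, let $W_y$ be a set of goals witnessing that $\pi$ finishes easily for $y$, chosen as a function of the run of $\pi$. If there is none, let $W_y=\emptyset$. Let $G_y$ be the event that $\pi$ finishes easily for $y$ and $R_g(O)\le R_g(T_g)$ for all $g$. By Lemma 2, the probability that $\pi$ finishes easily but neither $G_0$ nor $G_1$ occurs is at most $1/20+4me^{-L}\le1/10$.

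It remains to prove $\Pr[G_y\mid\sigma]\le1/20$ for every history $\sigma$ at which the loop for $y$ is left without finishing.

For each $y$-goal $g$ unmet at $\sigma$, define an attempt $\pi_g$ on $T'_g$ that simulates $\pi$ from the beginning. It answers queries from $\sigma$ when possible, by real tests on $T_g'$, and by private coins of the correct bias elsewhere. When $\pi$ halts, $\pi_g$ tests the rest of $T'_g$ if $g\in W_y$, and quits otherwise.

The simulated input has the distribution of $x$ given $\sigma$. If $G_y$ holds and $g\in W_y$, then $R_g(T_g)\ge Q_g$, so $\pi_g$ succeeds. In particular, this cannot happen when $T'_g=\emptyset$, and we omit such goals. On $G_y$, the unmet members of $W_y$ hold at least $\rho$ votes, so their values $\nu_g$ sum to at least 1. Thus
$$\sum_g\nu_g\,q(\pi_g)\ge\Pr[G_y\mid\sigma].$$

Every untested attribute lies in at most $hL$ cores, $\pi$ spends at most $B$, and $|W_y|\le h$. Thus
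$$\sum_gC(\pi_g)\le hLB+h\cdot102LB=103hLB.$$

Since the loop was left, $V=0$ for each $g$. Multiply the inequality of Lemma 3 for $\pi_g$ by $\nu_g\le1$ and sum over the at most $m$ goals. This gives
$$\tfrac14\Pr[G_y\mid\sigma]\le3m\eta+\lambda\Gamma\,(103hLB+102m\eta LB)\le3m\eta+\tfrac1{100}\le\tfrac1{80}.\qquad∎$$

*Proof of Theorem 1.* Take unit votes and $z=1$. Since $h\ge1$, a strategy that finishes also finishes easily. Apply Lemma 1 to Search, using Lemma 4. ∎

## 4 Determining $z$ classifiers with a common value

For larger $z$, a strategy may finish by meeting many goals at once. We therefore precede Search by testing a random set that, with high constant probability, keeps pace with any given $B$-strategy on all but $h$ goals.

The guarantee resembles that of a stable lottery in committee selection [9, 10], with the goals as voters. Here the competing set is chosen adaptively, its rewards are random, and the lottery must be found in polynomial time.

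**Lemma 5.** *Given $B$ and $\kappa\ge1$, one can sample a set $S$, independent of $x$, in time polynomial in the input size and $\kappa$, such that $\mathbb E\,c(S)\le\kappa B$ and every $B$-strategy satisfies*
$$\mathbb E\,\big|\{g:R_g(O)>R_g(S)\}\big|\le17mL/\kappa+2me^{-L}.$$

*Proof.* Let $P=\{\zeta\in[0,1]^n:c\cdot\zeta\le B\}$. For $\zeta\in P$, let $S(\zeta)$ contain each $i$ independently with probability $\min(1,\kappa\zeta_i)$. Let $I=\{i:\kappa\zeta_i<1\}$. Define
$$r_{gi}(\tau)=p_{gi}\min(w_{gi}/\tau,1),\qquad \phi_g(\tau)=\sum_{i\in I}\kappa\zeta_i\,r_{gi}(\tau).$$
Let $\tau_g$ be the least member of $\{1,2,4,\dots\}$ with $\phi_g(\tau_g)\le8L$. If $\tau_g>1$, then $\phi_g(\tau_g)\ge\phi_g(\tau_g/2)/2>4L$.

Define a vector $\psi(\zeta)$ whose $i$th entry is $\sum_gr_{gi}(\tau_g)$ for $i\in I$, and 0 otherwise. Then
$$\psi(\zeta)\cdot\zeta\le16mL/\kappa. \tag{8}$$

Fix a $B$-strategy and put $\zeta_i^*=\Pr[i\in O]$, so that $\zeta^*\in P$. The set $S=S(\zeta)$ contains every attribute outside $I$. Hence $R_g(O)>R_g(S)$ implies $R_g(O\cap I)>R_g(S\cap I)$. Since rewards are nonnegative integers, one of the following must then hold.

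- $R_g(O\cap I)\ge\tau_g$. The event $i\in O$ is independent of $x_i$. So Markov's inequality, applied to the truncated rewards, bounds this probability by $\sum_{i\in I}\zeta_i^*r_{gi}(\tau_g)$.
- $\tau_g>1$ and $R_g(S\cap I)<\tau_g$. By (T2), this has probability at most $e^{1-2L}\le e^{-L}$.

Summing over goals gives
$$\mathbb E\,\big|\{g:R_g(O)>R_g(S(\zeta))\}\big|\le\psi(\zeta)\cdot\zeta^*+2me^{-L}. \tag{9}$$

We do not know $\zeta^*$, so we use online gradient ascent. Let $N=\lceil2mn\kappa\rceil^2$ and $\gamma=1/(2m\sqrt N)$. Start from $\zeta^1=0$, and let $\zeta^{t+1}$ be the Euclidean projection of $\zeta^t+\gamma\psi(\zeta^t)$ onto $P$. The diameter of $P$ is at most $\sqrt n$, and $\|\psi(\zeta)\|_2\le2m\sqrt n$. The regret bound of Zinkevich [11] gives, for every $\zeta^*\in P$,
$$\frac1N\sum_{t=1}^N\psi(\zeta^t)\cdot(\zeta^*-\zeta^t)\le\frac n{2\gamma N}+2\gamma m^2n\le\frac1\kappa .$$
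Choose $t$ uniformly from $\{1,\dots,N\}$ and output $S(\zeta^t)$. The bound follows from (8) and (9).

Projection onto $P$ can be computed exactly in polynomial time. It is piecewise affine with coefficients of polynomial length, so bit lengths grow only additively from one iteration to the next. ∎

Now define a phase with budget $B$ as follows. Sample $S$ from Lemma 5 with $\kappa=1000mL/h=O(\sqrt mL^5)$, test $S$, and call Search$(B)$ on the remaining instance. The expected cost of the phase is $O(\sqrt mL^4(L+\log z))B$.

Let $\pi$ be any $B$-strategy. The bound in Lemma 5 is at most $h/20$. So with probability at least $19/20$, at most $h$ goals satisfy $R_g(O)>R_g(S)$. In that case $S$ meets all but at most $h$ of the goals that $\pi$ meets.

Given $S$ and its outcomes, $\pi$ induces a $B$-strategy on the remaining instance. If the event above occurs and $\pi$ finishes, this induced strategy finishes easily. By Lemma 4, the probability that $\pi$ finishes and the phase does not is at most $1/20+1/5=1/4$. Lemma 1 now yields our main result.

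**Theorem 2.** *Consider $m$ linear threshold classifiers over independent binary attributes, with positive integer votes $v_j$ and an integer quota $1\le z\le\lceil\frac12\sum_jv_j\rceil$. There is a randomized polynomial-time algorithm that always determines agreeing classifiers holding at least $z$ votes, and whose expected cost is*
$$O\big(\sqrt m\,\log^4m\,\log(mz)\big)\cdot\mathrm{OPT}.$$
*With unit votes, the factor is $O(\sqrt m\log^5m)$ for every $z\le\lceil m/2\rceil$, including majority.*

We close with a limit on further improvement. In Minimum $k$-Union, one must choose $k$ of $m$ given sets so that their union is as small as possible.

**Proposition 6.** *A polynomial-time $\alpha$-approximation for the unweighted majority problem with $2m-1$ classifiers yields a polynomial-time $4\alpha$-approximation for Minimum $k$-Union with $m$ sets, in expectation if the algorithm is randomized.*

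*Proof.* We may assume that the sets are nonempty. Let $n$ be the size of the ground set and $U\ge1$ the optimal union size. Give each element an attribute with unit cost and $p_i=1-1/(2n^2)$. Take the conjunction of each set, together with $m-k$ constant-1 classifiers and $k-1$ constant-0 classifiers. The quota is $m$.

The input is all ones with probability at least $1-1/(2n)$. Testing an optimal union first, and everything else if necessary, shows that $\mathrm{OPT}\le U+1/2\le2U$. On the all-ones input, a strategy finishes only after testing the union of some $k$ sets. The approximation algorithm's expected cost on that input is at most $2\alpha\,\mathrm{OPT}\le4\alpha U$. ∎

Chlamtáč, Dinitz and Makarychev [4] show that the hypergraph Dense versus Random conjecture rules out a polynomial-time $O(m^{1/4-\varepsilon})$-approximation for Minimum $k$-Union, for every $\varepsilon>0$. If the conjecture holds against randomized algorithms, the best exponent of $m$ for the majority problem therefore lies between $1/4$ and $1/2$. Determining that exponent remains open. So does the question of whether determining a single classifier admits a polylogarithmic factor.
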